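# The Cost of Scalable Distributed Detection in Multi-Hop Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-object detection under a false discovery rate (FDR) constraint in a sensor network whose messages travel hop by hop. Ermis and Saligrama proposed that communication should scale with the number $m_1$ of sensors that observe an object, whatever the size of the network. They obtained such a bound by counting each network-wide broadcast as one message. We determine how far this principle extends when every hop is counted.

We assume independent test statistics, an arbitrary set of significant sensors, and unknown concave alternative distributions. For every connected network we find, up to constant factors, the least $\rho\ge1$ such that $\rho(m_1+1)$ expected transmissions suffice to reproduce the centralized Benjamini–Hochberg (BH) decisions with a fixed probability in $(1/2,1)$. It is given by the Euclidean norm of a sequence of neighborhood radii. For $n$ equally populated radio cells it has order $n$ on a line, $\sqrt{n\log n}$ on a planar grid, and $\sqrt n$ on a grid of dimension three or more. No topology does better than $\sqrt n$.

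On these networks the same lower bounds hold for every procedure that keeps the FDR below $\gamma$ and detects a fixed fraction larger than $\gamma$ of the significant sensors whenever BH surely detects them all. With one sensor per cell, a lower bound of $n^{1/2-o(1)}$ persists in a fully known Gaussian model of suitable signal strength.

## 1 Introduction

A sensor network (SNET) that watches for localized objects spends most of its time observing nothing. It is therefore natural to ask that its communication cost depend on what is in the field, and not on how large the field is.

Ermis and Saligrama [5] formulated this requirement and gave a distributed version of the BH procedure [2] whose message count is of order $m_1+1$. They separated the choice of what to communicate from the means of delivering it, and assumed that each message reaches the whole network. Radios, like sensors, have limited range. If the network consists of $n$ radio cells, flooding one message takes about $n$ transmissions, and the bound becomes $n(m_1+1)$.

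This direct translation looks wasteful. Only the few sensors that will declare a detection need to hear anything, and the others can decide by default. One might hope that the cost per significant sensor is about the diameter of the network, and hence constant in a star or a complete graph.

We show that this hope fails, and we identify the correct cost for every topology. The obstruction comes from sensors with moderately small statistics. Such a sensor should declare a detection if many objects are present, but not otherwise. If it asks the network, it also does so when the field is empty. If it waits to be told, the network must search for it. The conflict recurs at every order of magnitude of $m_1$, and the costs of the different orders add up.

The paper is arranged as follows. Section 2 defines the performance criteria and discusses earlier work and our contributions. Section 3 describes the communication model, and Section 4 introduces the network parameter that governs the cost. Section 5 gives an algorithm and Section 6 gives the lower bounds. Section 7 evaluates the parameter on examples, and Section 8 concludes. Longer proofs are in the appendix.

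## 2 Discussion of Performance Metrics and Contributions

There are $m$ sensors. Sensor $s$ holds a scalar statistic $Y_s\in[0,1]$, and the statistics are independent. At the $m_0$ null sensors, $Y_s\sim U[0,1]$. At the $m_1=m-m_0$ significant sensors, $Y_s$ has a distribution function $F_{1s}$ that is continuous and concave on $[0,1]$, with $F_{1s}(0)=0$. The transformation in [5, Section 4] brings multi-modal observations to this form.

A *configuration* is a choice of the significant sensors and their distributions. As in the definition of FDR in [5], any set of sensors may be significant, including the empty set.

Fix $\gamma\in(0,1)$ and put $N(t)=\#\{s:Y_s\le t\}$. The BH procedure computes
$$R_{\rm BH}=\max\{r\ge0: N(\gamma r/m)\ge r\}$$
and declares the sensors with $Y_s\le\gamma R_{\rm BH}/m$. The FDR of a procedure is the expected fraction of its declarations that are null, with $0/0=0$.

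### 2.1 Scalability and Detection Requirements

For $\rho\ge1$, an algorithm is **$\rho$-scalable** if its expected number of transmissions is at most $\rho(m_1+1)$ in every configuration. The principle of [5] asks for $\rho=O(1)$. We consider a strong and a weak detection requirement.

- **Equivalence, $\mathsf E(\delta)$.** In every configuration, the declared set equals that of BH with probability at least $1-\delta$.
- **Nontrivial power, $\mathsf P(\beta)$.** The FDR is at most $\gamma$ in every configuration. Whenever $m_1\ge1$ and BH declares all significant sensors almost surely, the algorithm declares an expected fraction at least $\beta$ of them.

The second requirement is meaningful only for $\beta>\gamma$. Indeed, if all sensors declare together according to a shared coin of bias $\gamma$, then $\mathsf P(\gamma)$ holds with no communication.

### 2.2 Earlier Strategies

FDR control on general graphs was studied by Ramdas, Chen, Wainwright and Jordan [14], whose nodes exchange statistics with their neighbors. Pournaderi and Xiang [12] reduced each exchange to $O(\log m)$ bits. Aggregation methods for star networks appear in [11, 13]. In these methods every node transmits, so the cost is at least of order $n$ even when $m_1=0$. We know of no earlier lower bound on the number of hops needed for FDR control.

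The balance between asking and being told is familiar from distributed match-making [10] and from the comb-needle scheme of Liu, Huang and Zhang [9]. Our algorithm uses that idea at all scales at once, since $m_1$ is unknown. Its routing trees come from random sampling, as in Gupta, Kumar and Roughgarden [6].

Bounds of order $\sqrt n$ are also known for leader election [8] and agreement [1] in complete networks. They rely on nodes not knowing who is at the other end of a link. Our sensors know the whole topology and can name a leader for free.

### 2.3 Contributions

Our first contribution is an explicit parameter $\sigma$ of the network, together with a deterministic $O(\sigma)$-scalable algorithm. The algorithm controls the FDR in finite samples and satisfies $\mathsf E(\delta)$, uniformly over concave alternatives. On the planar grid this lowers the coefficient from $n$ to $\sqrt{n\log n}$.

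Our second and main contribution is a matching lower bound under $\mathsf E(\delta)$, $\delta<1/2$, on every connected network. It permits unlimited time, unlimited message length, shared randomness and free use of silence.

Our third contribution shows that the obstruction is not specific to the BH rule. On grids, stars and complete graphs with comparably populated cells, $\mathsf P(\beta)$ already forces the full cost for each fixed $\beta>\gamma$. We also give a lower bound for known sensing distributions when each cell holds one sensor.

## 3 Setup

The sensors are partitioned into $n$ nonempty cells, which are the vertices of a connected graph. We write ${\rm dist}$ for hop distance, identifying a sensor with its cell, and $\Delta$ for the diameter.

Communication takes place in finitely many synchronous rounds, without collisions. A **transmission** is heard in the sender's cell and in at most one adjacent cell chosen by the sender. It costs one unit regardless of its length. Listening and silence are free.

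Every sensor knows the network and $\gamma$, and has access to a shared random seed independent of the statistics. Its transmissions and its final decision are functions of the seed, its own statistic and what it has heard. Each sensor has to output only its own decision.

The case $n=1$ is the broadcast model of [5]. The case $n=m$ is a point-to-point network. Radios with a circular range are treated in Section 7.

## 4 Proposed Network Parameter

For a sensor $s$ and an integer $i\ge1$, let
$$r_s(i)=\min\{h\ge0:\ \text{at least } m/i \text{ sensors lie within distance } h \text{ of } s\}.$$
Radii of this kind also underlie the density nets of [4]. Define
$$a_i=\frac1m\sum_s r_s(i),\qquad \sigma=\Big(1+\sum_{i\ge1}a_i^2\Big)^{1/2}.\tag{1}$$

The radii are nonincreasing in $i$ and vanish for $i\ge m$. Since $r_s(1)\ge\Delta/2$, we have $\Delta\le2\sigma$. In the broadcast model $\sigma=1$.

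We need two geometric properties. The first drives the lower bounds.

**Theorem 4.1** *For every cell $v$ and every $i$, fewer than $m/i$ sensors $s$ satisfy ${\rm dist}(s,v)<r_s(i)/2$.*

Proof: If there are such sensors, choose one, $s^*$, with the largest radius. All of them lie at distance less than $r_{s^*}(i)$ from $s^*$. The claim follows from the minimality of $r_{s^*}(i)$. ∎

The second property supplies the routing trees of the algorithm.

**Theorem 4.2** *Fix a root cell. There are trees $T_0,T_1,\dots$ in the network, each containing the root, such that $T_j$ has at most $5\cdot2^j\sigma$ links and*
$$\sum_{j\ge0}2^jD_j\le6\sigma,\qquad\text{where } D_j=\frac1m\sum_s{\rm dist}(s,T_j).$$

Proof: See appendix. ∎

## 5 Distributed Detection Algorithm

Choose a relay sensor in each cell, and call the relay of the root cell the leader. Let $b=\gamma^{-1/2}$, let $K\ge1$ be a constant, and put $\tau_j=\min\{1,K2^j/m\}$. The *level* of a sensor is the least $j\ge0$ with $Y_s\le\tau_j$. Its *report* consists of its identity and the integer $\lceil mY_s/\gamma\rceil$.

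**Multi-Hop BH Algorithm:** There is one phase for each possible level, and each step below has a preassigned time window. Phase $0$ is *open*. In phase $j$:

1. If the phase is open, the leader sends a token to all cells of $T_j$ along the tree.
2. Each level-$j$ sensor outside $T_j$ sends its report along a shortest path to $T_j$. It does so whether or not the phase is open.
3. Cells that received the token forward these reports to the leader along shortest paths. Level-$j$ sensors in those cells report to the leader as well. Without a token, reports are dropped.
4. Phase $j+1$ is open if phase $j$ is open and $N(\tau_j)\ge bm\tau_j$.

Let $J$ be the last open phase. The leader computes
$$R=\max\{r\ge0:\ \gamma r/m\le\tau_J,\ N(\gamma r/m)\ge r\}.$$
If $R\ge1$, it notifies each sensor with $Y_s\le\gamma R/m$ along a shortest path. Exactly the notified sensors declare.

The leader holds the reports of all sensors with $Y_s\le\tau_J$, so it can perform these computations. Stopping early on the strength of concavity is the idea of [5]. We stop at a slope $b$ strictly between $1$ and $1/\gamma$, which makes the guarantee uniform over the alternatives.

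**Theorem 5.1** *For $\gamma,\delta\in(0,1)$ there are constants $K$ and $C$, depending only on $\gamma$ and $\delta$, such that on every network the algorithm (a) has FDR at most $\gamma m_0/m$, (b) satisfies $\mathsf E(\delta)$, and (c) is $C\sigma$-scalable. Parts (a) and (c) do not need concavity.*

Proof: See appendix. ∎

Parts (a) and (b) together imply $\mathsf P(1-\delta)$.

## 6 Lower Bounds and Their Robustness

### 6.1 Optimal Communication Cost with Centralized Performance

**Theorem 6.1** *Let $0<\delta<1/2$. There is $c=c(\gamma,\delta)>0$ such that, on every network, every $\rho$-scalable algorithm satisfying $\mathsf E(\delta)$ has $\rho\ge c\sigma$. Hence the optimal coefficient is $\Theta(\sigma)$, with constants independent of the network.*

Proof: See appendix. ∎

**Remark:** The following heuristic explains the planar answer. A sensor with $Y_s\approx k/m$ must be informed when the number of significant sensors is of order $k$. The budget $\rho k$ then pays for lines at spacing $n/(\rho k)$, and the sensor must cover that distance on its own initiative. An empty field contains about one such sensor for each $k$. This suggests
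$$\rho\gtrsim\sum_{k\le n/\rho}\frac{n}{\rho k}\approx\frac n\rho\log\frac n\rho,$$
that is, $\rho\gtrsim\sqrt{n\log n}$. The proof has to exclude sharing of routes between sensors and between scales, as well as signaling by silence.

### 6.2 Arbitrary FDR Controlling Procedures

**Theorem 6.2** *Let $\gamma<\beta\le1$. There are $c>0$ and $i_0$, depending only on $\gamma$ and $\beta$, such that on every network every $\rho$-scalable algorithm satisfying $\mathsf P(\beta)$ has*
$$\rho\ge c\Big(\sum_{i\ge i_0}\min_s r_s(i)^2\Big)^{1/2}.$$

Proof: See appendix. ∎

On an irregular network this bound can be smaller than $\sigma$. It has the same order on grids, stars and complete graphs with comparably populated cells.

### 6.3 Known Sensing Distributions

Theorems 6.1 and 6.2 concern algorithms that work for all concave alternatives. The next result allows the algorithm to be designed for a single known distribution.

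**Theorem 6.3** *Suppose each cell holds one sensor, and fix an alternative distribution $F$ as in Section 2. Consider an algorithm whose FDR is at most $\gamma$ when $m_1=0$. Let $c_k$ be its expected cost, and $\pi_k$ the expected fraction of significant sensors it declares, when a uniformly random set of $k$ sensors is significant with distribution $F$. For $1\le k\le m/2$ and $0<t<1$,*
$$\pi_k\le\gamma+F(t)+\frac1{\sqrt{mt}}+\frac{2c_0}{mt}+\frac{4c_{k-1}}m .$$

Proof: See appendix. ∎

**Corollary 6.4** *In this setting, let the observations be $N(\mathbf 0,I)$ at null sensors and $N(\boldsymbol\mu,I)$ at significant ones. Let $\boldsymbol\mu$ be known, with $\|\boldsymbol\mu\|^2=2(1-\alpha)\log m$ for a fixed $\alpha\in(0,1)$. There is $k=m^{\alpha+o(1)}$ at which the power of BH tends to one, while for every fixed $\epsilon>0$,*
$$c_0\le m^{\alpha-\epsilon}\ \text{ and }\ c_{k-1}=o(m)\quad\Longrightarrow\quad\pi_k\le\gamma+o(1).$$
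*In particular, for $\alpha=1/2$, the cost bound $m^{1/2-\epsilon}(m_1+1)$ forces $\pi_k\le\gamma+o(1)$.*

Proof: Let $Q$ be the standard normal tail function and $\mathbf X_s$ the observation. Put $Y_s=Q(\langle\boldsymbol\mu,\mathbf X_s\rangle/\|\boldsymbol\mu\|)$. The component of $\mathbf X_s$ orthogonal to $\boldsymbol\mu$ is independent of $Y_s$ and has the same law under both hypotheses, so it can be absorbed in the seed.

Here $F(t)=Q(Q^{-1}(t)-\|\boldsymbol\mu\|)$. With $z=(\log m)^{1/4}$, let $t=Q(\|\boldsymbol\mu\|+z)$ and $t'=Q(\|\boldsymbol\mu\|-z)$. Both $mt$ and $mt'$ are $m^{\alpha+o(1)}$, while $F(t)\to0$ and $F(t')\to1$.

Take $k=\lceil2mt'/\gamma\rceil$. With probability tending to one, $N(t')\ge\lceil k/2\rceil$, and then the BH threshold is at least $t'$. So the power of BH tends to one. Theorem 6.3 at $t$ gives the implication. ∎

## 7 Examples

Call a network *balanced* if each cell holds between $m/(\kappa n)$ and $\kappa m/n$ sensors, for a fixed $\kappa\ge1$.

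**Corollary 7.1** *Fix $\delta\in(0,1/2)$ and $\beta\in(\gamma,1)$. Under either $\mathsf E(\delta)$ or $\mathsf P(\beta)$, every balanced network requires $\rho=\Omega(\sqrt n)$. For balanced networks with $n\ge2$, the optimal coefficient is as follows.*

| Graph of cells | Order of diameter | Optimal $\rho$ |
|---|---|---|
| Line | $n$ | $\Theta(n)$ |
| Square planar grid | $\sqrt n$ | $\Theta(\sqrt{n\log n})$ |
| Cubic grid of fixed dimension $d\ge3$ | $n^{1/d}$ | $\Theta(\sqrt n)$ |
| Star or complete graph | $1$ | $\Theta(\sqrt n)$ |

Proof: In a balanced network, $r_s(i)\ge1$ for $i<n/\kappa$ and $r_s(i)=0$ for $i\ge\kappa n$. With Theorems 5.1, 6.1 and 6.2, this gives the general bound and the last row.

In a $d$-dimensional grid, a ball of radius $h$ has between $\min\{n,(h/d)^d\}$ and $(2h+1)^d$ cells. Thus $r_s(i)=O((n/i)^{1/d})$ for $i<\kappa n$, and $r_s(i)=\Omega((n/i)^{1/d})$ for $i<n/\kappa$, uniformly in $s$.

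For any fixed $i_0$ and large $n$, the sum $\sum_{i_0\le i\le n}(n/i)^{2/d}$ has order $n^2$ if $d=1$, order $n\log n$ if $d=2$, and order $n$ if $d\ge3$. Changing the upper limit by a constant factor preserves these orders. Bounded $n$ is covered by $\rho\ge1$. ∎

**Corollary 7.2** *Place the sensors on a $\sqrt m\times\sqrt m$ grid of unit spacing. Suppose instead that each transmission is heard, without collisions, within Euclidean distance $\lambda$, where $1\le\lambda\le\sqrt m/2$. Under either requirement of Corollary 7.1, the optimal coefficient is*
$$\Theta\Big(\frac{\sqrt m}{\lambda}\sqrt{\log\frac m{\lambda^2}}\Big).$$

Proof: For the lower bound, cut each axis into intervals of between $\lceil\lambda\rceil$ and $2\lceil\lambda\rceil$ points. Link the resulting cells if they share a side or a corner. At most eight transmissions of Section 3 simulate one radio transmission, with listeners ignoring senders beyond range. The diagonal links change distances by at most a factor of two, so the planar estimate applies.

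For the upper bound, use intervals of between $\lfloor\lambda/6\rfloor$ and $2\lfloor\lambda/6\rfloor$ points, or single points if $\lambda<6$. Cells sharing a side are then entirely within range of each other, so Theorem 5.1 applies. Both partitions are balanced and have $\Theta(m/\lambda^2)$ cells. ∎

## 8 Conclusion

For independent statistics with unknown concave alternatives, the least coefficient $\rho$ at which the BH decisions can be reproduced is of order $\sigma$ on every connected network. For balanced networks, a coefficient independent of network size is possible exactly when the number of radio cells is bounded. This remains true when one asks only for FDR control and a fixed power above $\gamma$. The principle of [5] thus survives an increase in the density of sensors, but not an increase in the area covered at fixed radio range.

Our lower bounds allow significant sensors to be isolated. They do not address models in which every object is guaranteed to excite a large cluster of sensors. We also leave open the exact order of the cost under $\mathsf P(\beta)$ on irregular networks.

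# Appendix

## Proof of Theorem 4.2

Draw sensors $s_1,s_2,\dots$ independently and uniformly, and let $\nu_i=E\min_{l\le i}{\rm dist}(s_{i+1},s_l)$. This sequence is nonincreasing.

For fixed $s$, list the sensors by distance from $s$. The nearest of $i$ uniform draws has rank distributed as $\lceil mU\rceil$, where $U$ is the minimum of $i$ independent $U[0,1]$ variables. Its distance from $s$ is at most $r_s(\lfloor1/U\rfloor)$. Hence $\nu_i\le E\,a_{\lfloor1/U\rfloor}$, and Jensen's inequality gives
$$\sum_i\nu_i^2\le\int_0^1a_{\lfloor1/u\rfloor}^2\sum_{i\ge1}i(1-u)^{i-1}\,du=\int_0^1a^2_{\lfloor1/u\rfloor}\frac{du}{u^2}=\sum_la_l^2\le\sigma^2.$$

Let $\Gamma_i$ be the connected subgraph obtained from the cell of $s_1$ by joining each of $s_2,\dots,s_i$ to its nearest predecessor along a shortest path. Put $S_i=\nu_1+\dots+\nu_i$ and $S_0=0$. The expected number of links of $\Gamma_i$ is at most $S_{i-1}$. The mean distance from the sensors to $\Gamma_i$ has expectation at most $\nu_i$. Every cell is eventually sampled, so $n-1\le S_\infty$.

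Define $g(x)=\nu_i$ on $[S_{i-1},S_i)$, and $g(x)=0$ for $x\ge S_\infty$. Then $g$ is nonincreasing and $\int_0^\infty g=\sum_i\nu_i^2\le\sigma^2$.

If $2^j\sigma\ge S_\infty$, let $T_j$ be a spanning tree of the network. Otherwise $2^j\sigma\in[S_{i-1},S_i)$ for some $i$. By two applications of Markov's inequality, some outcome of $\Gamma_i$ has at most $3\cdot2^j\sigma$ links and mean distance at most $3\nu_i$. Join it to the root with at most $\Delta\le2\sigma$ further links, and let $T_j$ be a spanning tree of the result.

In both cases $T_j$ has at most $5\cdot2^j\sigma$ links and $D_j\le3g(2^j\sigma)$. Therefore
$$\sum_j2^jD_j\le\frac6\sigma\sum_j\int_{2^{j-1}\sigma}^{2^j\sigma}g\le6\sigma.\qquad∎$$

## Proof of Theorem 5.1

**(a)** We use the self-consistency argument of Blanchard and Roquain [3]. Lowering one statistic can only increase $N$, hence $J$, hence $R$. At least $R$ sensors declare, so
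$${\rm FDR}\le\sum_{s\text{ null}}E\,\frac{\mathbf 1\{R\ge1,\ Y_s\le\gamma R/m\}}{\max(R,1)}.$$

Fix a null sensor $s$ and all the other statistics. Let $I$ be the set of values of $Y_s$ for which the indicator equals one. If $I$ is nonempty, let $r$ be the least value of $R$ on $I$, attained at $u\in I$.

A point of $I$ with $R=r$ is at most $\gamma r/m$. A point of $I$ with $R>r$ is smaller than $u$, by monotonicity. Thus $I\subset[0,\gamma r/m]$, and the term for $s$ is at most $\gamma/m$.

**(b)** The function $M(t)=EN(t)$ is concave on $[0,\infty)$ with $M(0)=0$. So $M(t)/t$ is nonincreasing, and $M(t)\ge mt$ for $t\le1$. Put $q=\gamma^{-1/6}$ and $\eta=1-1/q$. Let $\mathcal G$ be the event that
$$M(t)/q\le N(t)\le qM(t)\quad\text{for all }t\in\{\tau_02^l,\ \tau_0q^l:\ l\ge0\}.$$

These inequalities hold surely for every $t\ge1$. For $t<1$ we have ${\rm Var}\,N(t)\le M(t)$, so by Chebyshev's inequality they fail with probability at most $1/(\eta^2mt)$. Summing two geometric series gives $\Pr(\mathcal G^c)\le(2+1/\eta)/(\eta^2K)$. Choose $K$ so that this is at most $\delta$.

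The stopping rule gives $N(\tau_J)<bm\tau_J$, which is automatic if $\tau_J=1$. For $t\ge\tau_J$, choose $u=\tau_0q^l\in[t,qt]$. On $\mathcal G$,
$$N(t)\le qM(u)\le qu\frac{M(\tau_J)}{\tau_J}\le q^2u\frac{N(\tau_J)}{\tau_J}<q^3bmt=\frac{mt}\gamma.$$
Hence no $r$ with $\gamma r/m\ge\tau_J$ satisfies the BH inequality, and $R=R_{\rm BH}$.

**(c)** In step 2, summed over all phases, the null sensors cost at most $\sum_jm\tau_jD_j\le6K\sigma$ in expectation. The significant sensors cost at most $m_1\Delta\le2\sigma m_1$.

The tokens cost at most $\sum_{j\le J}(1+5\cdot2^j\sigma)\le12\sigma2^J$. Fewer than $bK2^J$ reports reach the leader. Forwarding and answering one report costs at most $2(\Delta+1)\le6\sigma$. It remains to show that $E2^J=O(m_1+1)$.

If $J>j$, then $\tau_j<1$ and $N(\tau_j)\ge bK2^j$. Suppose that $(b-1)K2^j\ge2m_1$. Then at least $\frac{b+1}2K2^j$ null statistics are at most $\tau_j$, whereas their expected number is at most $K2^j$. By the Chernoff bound this has probability at most $e^{-c2^j}$, with $c=c(\gamma)>0$. Consequently
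$$E2^J=1+\sum_j2^j\Pr(J>j)\le1+\frac{4m_1}{(b-1)K}+\sum_j2^je^{-c2^j}.\qquad∎$$

## Two Lemmas for the Lower Bounds

A cell is *active* in a run if some transmission is heard in it. Write $A(y)$ for the set of active cells on input $y$, suppressing the seed. Its size is at most twice the cost of the run. The first lemma is the standard cut-and-paste property of protocols; see [7].

**Lemma A.1** *Fix the seed, a sensor $s$, an integer $h\ge0$, and inputs $y,y'$. Suppose no cell at distance exactly $h$ from $s$ lies in $A(y)\cup A(y')$. Let $y''$ agree with $y$ within distance $h$ of $s$, and with $y'$ elsewhere. Then $s$ makes the same decision on $y''$ as on $y$.*

Proof: A transmission between the ball of radius $h$ and its complement would activate a cell at distance $h$. So none occurs on $y$ or on $y'$. By induction on the rounds, in the run on $y''$ the sensors in the ball act as on $y$, the others act as on $y'$, and no transmission crosses. ∎

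For a sensor $s$ and $1\le k\le m$, consider the following experiment. Start with independent uniform statistics, and let $W$ be a uniformly random set of $k-1$ sensors other than $s$. Draw independent $U[0,\gamma k/m]$ replacement values.

Let $y^s$, $y^W$ and $y^{sW}$ be the inputs obtained by making the replacements at $s$, on $W$, and on both. Given $W$, each of the three has the law of a configuration. On $y^{sW}$ we have $N(\gamma k/m)\ge k$, so BH declares all of $W\cup\{s\}$.

Let $p_s(k)$ be the probability that $s$ decides differently on $y^s$ and $y^{sW}$, using the same seed.

**Lemma A.2** *For $\theta\in(0,1]$ and an integer $k_0\ge1$, there is $j_0=j_0(\theta,k_0)$ with the following property. Let $0\le\ell_{sj}\le r_s(2^j)$ be integers, and put*
$$\ell_j=\frac1m\sum_s\ell_{sj},\qquad L^2=\sum_{j\ge j_0}2^j\ell_j^2.$$
*Suppose a $\rho$-scalable algorithm satisfies*
$$\frac1m\sum_s\ell_{sj}\,p_s(k)\ge\theta\ell_j\qquad(j\ge j_0,\ k_0\le k\le m).\tag{2}$$
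*Then $\rho\ge2^{-13}\gamma\theta^2L$.*

Proof: Choose $j_0$ so that
$$\Big(\sum_{j\ge j_0}2^{-j}\Big)^{1/2}\le\min\Big\{\frac1{k_0+1},\frac\theta4\Big\}.$$
Assume $L>0$. Below, $j$ ranges over $j\ge j_0$ with $2^j<m$, since all other terms vanish.

*Step 1: the number of significant sensors for each scale.* Put
$$x_j=2^{j/2}\ell_j/L,\qquad k_j=k_0+\lceil2^{j/2}x_j\rceil,\qquad z_j=2^{-j/2}k_j.$$
Then $\|x\|_2=1$ and $x_j\le z_j\le x_j+(k_0+1)2^{-j/2}$, so $\|z\|_2\le2$. With the Cauchy–Schwarz inequality this gives
$$L\le\sum_jk_j\ell_j\le2L,\qquad\sum_jk_j^22^{-j}\le4,\qquad\sum_jk_j2^{-j}\le\frac\theta2.\tag{3}$$
In particular $k_j\le m/2$.

*Step 2: a lone small statistic causes activity nearby.* Let $B_{sj}$ be the set of cells at distance less than $\ell_{sj}/4$ from $s$. It consists of $\lceil\ell_{sj}/4\rceil$ distance layers. Form $A_{sj}(y)$ by taking, from each layer that meets $A(y)$, the first active cell in a fixed order. Thus
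$$A_{sj}(y)\subset A(y)\cap B_{sj},\qquad|A_{sj}(y)|\le\ell_{sj}.$$

Run the experiment with $k=k_j$. If $B_{sj}$ is nonempty, it holds fewer than $m2^{-j}$ sensors, including $s$. So $W$ meets it with probability at most $k_j2^{-j}$.

Suppose $W$ misses $B_{sj}$ and the two decisions of $s$ differ. By Lemma A.1 applied to $y^s$ and $y^W$, every layer meets $A(y^s)\cup A(y^W)$. Hence
$$E|A_{sj}(y^s)|+E|A(y^W)\cap B_{sj}|\ge\frac{\ell_{sj}}4\big(p_s(k_j)-k_j2^{-j}\big).\tag{4}$$

Let $A^*$ be the active set when the $k_j-1$ replacements are made on a uniformly random subset of all $m$ sensors. Its law does not depend on $s$. The law of $A(y^W)$ is obtained by conditioning on this subset missing $s$, an event of probability at least $1/2$. By Theorem 4.1, each cell lies in at most $m2^{-j}$ of the sets $B_{sj}$ as $s$ varies. Therefore
$$\frac1m\sum_sE|A(y^W)\cap B_{sj}|\le2\cdot2^{-j}E|A^*|\le4\rho k_j2^{-j}.$$

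Averaging (4) over $s$ and using (2) and (3), we obtain
$$\frac1m\sum_sE|A_{sj}(y^s)|\ge\frac{\theta\ell_j}8-4\rho k_j2^{-j}.\tag{5}$$

*Step 3: the same activity occurs in an empty field.* Let $Y$ have independent uniform coordinates. For each cell $v$, put
$$Z_v=\sum_{s,j}\mathbf 1\{Y_s\le\gamma k_j/m\}\,\mathbf 1\{v\in A_{sj}(Y)\}.$$
Conditionally on $Y_s\le\gamma k_j/m$, the input $Y$ has the law of $y^s$. So (5) and (3) give
$$E\sum_vZ_v\ge\gamma\sum_jk_j\Big(\frac{\theta\ell_j}8-4\rho k_j2^{-j}\Big)\ge\gamma\Big(\frac{\theta L}8-16\rho\Big).\tag{6}$$

*Step 4: little of this activity is shared.* Expand $E\sum_vZ_v^2$ over ordered pairs $(s,j)$, $(s',j')$. The intersection of $A_{sj}(Y)$ and $A_{s'j'}(Y)$ has at most $\min(\ell_{sj},\ell_{s'j'})$ cells. It is empty unless $B_{sj}$ meets $B_{s'j'}$.

The pairs with $s=s'$ contribute at most
$$2\gamma\sum_{j\le j'}k_j\ell_{j'}=2\gamma L\sum_{j\le j'}z_jx_{j'}2^{-(j'-j)/2}\le\frac{4\gamma L}{1-2^{-1/2}}\le14\gamma L.$$

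For $s\ne s'$, the two conditions on the statistics are independent. At the cost of a factor of two, assume $\ell_{s'j'}\le\ell_{sj}$. If the two balls meet, then ${\rm dist}(s,s')<\ell_{sj}/2$. For fixed $s',j',j$, Theorem 4.1 leaves at most $m2^{-j}$ choices of $s$. By (3), these pairs contribute at most
$$2\gamma^2\Big(\sum_jk_j2^{-j}\Big)\Big(\sum_{j'}k_{j'}\ell_{j'}\Big)\le2\gamma L.$$
Thus $E\sum_vZ_v^2\le16\gamma L$.

Finally, $Z_v$ vanishes outside $A(Y)$, and $E|A(Y)|\le2\rho$ because $m_1=0$. The Cauchy–Schwarz inequality yields
$$\Big(E\sum_vZ_v\Big)^2\le E|A(Y)|\cdot E\sum_vZ_v^2\le32\gamma\rho L.$$
If $\rho\ge\theta L/256$, the claim holds. Otherwise (6) shows that the left side is at least $(\gamma\theta L/16)^2$, which gives $\rho\ge2^{-13}\gamma\theta^2L$. ∎

## Proof of Theorem 6.1

Let $R'$ be the BH count for $y^s$ after the statistic of $s$ is set to zero. It is independent of that statistic. The Chernoff bound gives, for $1\le r\le m$,
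$$\Pr(R'=r)\le\Pr\{{\rm Bin}(m-1,\gamma r/m)\ge r-1\}\le\gamma^{-1}(\gamma e^{1-\gamma})^r.$$
Since $\gamma e^{1-\gamma}<1$, we have $ER'\le C_\gamma$ for a constant depending only on $\gamma$.

If BH declares $s$ on $y^s$, then the statistic of $s$ is at most $\gamma R'/m$. This has probability at most $C_\gamma/k$. On $y^{sW}$, BH always declares $s$. So $\mathsf E(\delta)$ implies
$$p_s(k)\ge1-2\delta-C_\gamma/k\ge\theta\qquad(k\ge k_0),\tag{7}$$
where $\theta=\frac12-\delta$ and $k_0=\max\{2,\lceil C_\gamma/\theta\rceil\}$. This holds for every $s$, and also when $W$ is any fixed set of $k-1$ other sensors.

Apply Lemma A.2 with $\ell_{sj}=r_s(2^j)$. It gives $L=O(\rho)$. Since $a_i$ is nonincreasing and at most $\Delta$,
$$\sigma^2\le1+2^{j_0}\Delta^2+L^2.$$

It remains to show that $\Delta=O(\rho)$. If $\Delta<2k_0$, this follows from $\rho\ge1$. Otherwise take a shortest path of length $\Delta$, and let $s$ lie in its first cell. Let $W$ contain one sensor from each of its last $k_0-1$ cells, and use $k=k_0$.

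By (7) and Lemma A.1, with probability at least $\theta$, each of the layers $0,\dots,\Delta-k_0+1$ around $s$ meets $A(y^s)\cup A(y^W)$. Hence
$$\theta\Delta/2\le E|A(y^s)|+E|A(y^W)|\le2\rho(2+k_0).$$
All constants depend only on $\gamma$ and $\delta$. The matching upper bound is Theorem 5.1. ∎

## Proof of Theorem 6.2

If $s$ is uniform, then $W\cup\{s\}$ is a uniform set of size $k$, and $s$ is uniform within it. So $\mathsf P(\beta)$ gives
$$\frac1m\sum_s\Pr(s\text{ declares on }y^{sW})\ge\beta.$$

Let $\mathcal D$ be the event that some sensor declares, and let $E_0$ denote expectation when $m_1=0$. In that configuration the FDR equals $E_0\mathbf 1_{\mathcal D}$, which is therefore at most $\gamma$. With $t=\gamma k/m$,
$$\frac1m\sum_s\Pr(s\text{ declares on }y^s)\le\frac{E_0[N(t)\mathbf 1_{\mathcal D}]}{mt}\le\gamma+\frac{E_0|N(t)-mt|}{mt}\le\gamma+\frac1{\sqrt{\gamma k}}.$$

Put $\theta=(\beta-\gamma)/2$ and $k_0=\lceil1/(\gamma\theta^2)\rceil$. Then $m^{-1}\sum_sp_s(k)\ge\theta$ for $k\ge k_0$. Hence (2) holds with $\ell_{sj}=\min_{s'}r_{s'}(2^j)$, which does not depend on $s$.

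By monotonicity of the radii, $L^2\ge\sum_{i\ge2^{j_0}}\min_sr_s(i)^2$. Lemma A.2 gives the result with $i_0=2^{j_0}$. ∎

## Proof of Theorem 6.3

Use the same experiment, with replacement values drawn from $F$. No sensor of $W$ shares a cell with $s$. By Lemma A.1 with $h=0$, if $s$ declares on $y^{sW}$, then one of the following occurs:

1. The cell of $s$ is active on $y^W$.
2. The cell of $s$ is active on $y^s$.
3. The sensor $s$ declares on $y^s$.

We average over $s$. As in Step 2 of Lemma A.2, the first event has average probability at most $4c_{k-1}/m$.

The replacement value at $s$ is at most $t$ with probability $F(t)$. Above $t$, concavity bounds the density $f$ of $F$ by $F(t)/t\le1/t$. The law of $y^s$ has density $f(Y_s)$ with respect to the all-null law. So the second event, together with a replacement value above $t$, has average probability at most $2c_0/(mt)$.

The corresponding probability for the third event is at most $E_0[H\mathbf 1_{\mathcal D}]$, where $E_0$ and $\mathcal D$ are as in the previous proof and
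$$H=\frac1m\sum_sf(Y_s)\mathbf 1\{Y_s>t\}.$$
Under the all-null law, $H$ has mean at most $1$ and variance at most $1/(mt)$. Thus $E_0[H\mathbf 1_{\mathcal D}]\le\gamma+(mt)^{-1/2}$. Adding the four contributions proves the theorem. ∎
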